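# The Communication Cost of Decentralized Clustering on Compressed Data with an Unknown Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized clustering algorithms are usually compared by counting their messages. We determine instead how many bits any algorithm must exchange so that each sensor labels its compressed Gaussian measurements correctly and consistently with the other sensors. Let $K$ be the number of clusters, $\nu$ the number of vectors per cluster and per sensor, and $\gamma$ the signal-to-noise ratio per coordinate, with $\nu\gamma$ small. When the compressed dimension allows each sensor to cluster alone, the broadcast cost is $K/(\nu\gamma)^2$ times an explicit logarithm. When the data are compressed further, it jumps to $K/(\nu\gamma^2)$ times an explicit logarithm. Within each regime, the order of the cost does not depend on the dimension.

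The lower bounds allow unlimited interaction and prior knowledge of $K$. For Gaussian centroids, they are attained up to universal constants by an algorithm that does not know $K$, provided that the dimension exceeds the centralized threshold by a factor of order $K$. This algorithm exchanges one weighted sum per time slot, and a random weight function separates all the clusters at once. We also obtain the optimal cost for point-to-point links, and for deterministic centroids when $K$ is bounded.

## I. Introduction

Transmission dominates the energy budget of a wireless sensor. This led Dupraz, Pastor and Socheleau [1] to study clustering under three constraints: there is no fusion center, the measurements are compressed, and the number $K$ of clusters is unknown. Their algorithm DeCENTREx exchanges weighted partial sums, one per estimated centroid. Its message count is linear in $K$ and in the compressed dimension $m$, and is lower than that of decentralized K-means. Its centralized version is analyzed further in [2]. These works leave open how far the communication can be reduced, and whether compression really reduces it.

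Communication-optimal methods are known for approximating the K-means cost on worst-case data [3], [5], and a worst-case lower bound for approximating the optimal partition is given in [4]. At a small signal-to-noise ratio $\gamma$, however, the true partition improves on a random one by only a factor $1+O(\gamma)$ in cost. These results therefore do not give the cost of recovering the labels of a Gaussian mixture. One-shot federated clustering [6] does recover labels, but each sensor must be able to cluster its own data. The recovery thresholds for a single machine are known [7], [8].

Lower bounds for distributed estimation [9], [10] concern estimates computed from the messages alone. In clustering, each sensor also uses its private data, and no sensor needs to learn the centroids. The closest result is that of Hadar, Liu, Polyanskiy and Shayevitz [11] on the estimation of a correlation by two parties. It essentially covers two sensors that each hold one vector from each of two clusters. To our knowledge, matching bounds were not known for a network, for general $K$, or for sensors that cannot cluster alone.

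Section II introduces the model and states these bounds. Section III proves the converse, by combining the two-party inequality of [11] with a bound on the information that the network can deliver to a typical sensor. Section IV describes an algorithm that attains the converse. Section V treats deterministic centroids. The technical lemmas are proved in the appendices.

## II. Signal model and notation

In this section, we describe the data and the protocols, and then state the main result. We write $c,C$ for positive universal constants that may change from line to line, and $x\asymp y$ for $cy\le x\le Cy$. Information is measured in nats.

### A. Signal model

Each of $S\ge2$ sensors holds $n$ compressed vectors, and $N=Sn$. The vectors are
$$Z_i=\phi_{k(i)}+\xi_i\in\mathbb R^m,\qquad \xi_i\sim\mathcal N(0,I_m),\qquad \phi_1,\dots,\phi_K\sim\mathcal N(0,\gamma I_m),$$
where all noise vectors and centroids are independent. This is the non-sparse model of [1] after compression by any full-rank matrix and whitening. In the notation of [1], $\gamma=b^2/\sigma^2$. Compression changes $m$ and leaves $\gamma$ unchanged.

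We assume that $K\ge2$ divides $n$, and we set $\nu=n/K$. A labeling $k(\cdot)$ is *admissible* if each sensor holds between $\nu/2$ and $2\nu$ vectors of each cluster.

### B. Communication model

The sensors have private and shared randomness, and they send bits in any number of rounds. We consider two models.

- **Broadcast.** Every bit is heard by all sensors. The past bits and the shared randomness determine who speaks next, or that the protocol is over.
- **Point-to-point.** Every bit has one addressee, and any two sensors may communicate, as in [1]. The bits that a sensor has sent and received, together with the shared randomness, determine whether it next sends, listens or stops, and with whom.

At the end, each sensor privately gives an integer name to each of its vectors. The output is *correct* if two vectors of the network have the same name exactly when they belong to the same cluster.

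A protocol has *cost $B$ at error $\varepsilon$* if, for every admissible labeling, it stops within $B$ bits with a correct output with probability at least $1-\varepsilon$. We denote by $B^\star$ the smallest such cost, among protocols that may depend on all the parameters, including $K$.

### C. Main result

Set $L=\ln(N/\varepsilon)$, $L'=\ln(SK/\varepsilon)$, and
$$m_{\rm net}=L\Big(\frac1\gamma+\frac1{S\nu\gamma^2}\Big),\qquad m_{\rm loc}=\frac{L}{\nu\gamma^2},\qquad \chi=\begin{cases}1&\text{(broadcast)},\\ 1+S\nu\gamma&\text{(point-to-point)}.\end{cases}$$
Up to constants, $m_{\rm net}$ and $m_{\rm loc}$ are the thresholds of [7], [8] for a fusion center and for sensors working separately.

**Proposition 1.** *Assume that $\nu\gamma\le1/200$ and $\varepsilon\le1/40$.*

*(i) If $m\le c\,m_{\rm net}$, then $B^\star=\infty$.*

*(ii) If $CKm_{\rm net}\le m\le c\,m_{\rm loc}$, then*
$$B^\star\asymp\chi\,\frac{KL}{\nu\gamma^2}.$$

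*(iii) If $m\ge C\max(Km_{\rm net},m_{\rm loc})$, then*
$$B^\star\asymp\chi\,\frac{KL'}{\nu^2\gamma^2}.$$

*The upper bounds are attained by one protocol that depends only on $S,n,m,\gamma,\varepsilon$.*

Statement (i) is the centralized obstruction, included for completeness. The range (ii) is nonempty once $S$ and $1/(\nu\gamma)$ exceed a constant multiple of $K$. Since $L\ge L'$, compressing below $m_{\rm loc}$ multiplies the communication by at least $c\nu$. Prior knowledge of $K$ saves at most a constant factor.

## III. Lower bound on the number of exchanged bits

In this section, we prove the converse statements of Proposition 1. We use the following result of [11, Theorems 4 and 5, and Eqs. (10), (19)], which builds on [12].

Let $X,Y$ be standard Gaussian vectors whose coordinate pairs are i.i.d. Gaussian with correlation $\rho$. Let $\Pi$ be the transcript of a private-coin protocol between the holders of $X$ and $Y$, and let $P^\rho_\Pi$ be its law. Then
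$$D(P^\rho_\Pi\|P^0_\Pi)\le I(X;Y)-I(X;Y|\Pi)\le\rho^2I(\Pi;X,Y).\tag{1}$$

**Proposition 2.** *Assume that $\nu\gamma\le1/200$ and $\varepsilon\le1/20$. If some protocol has cost $B$ at error $\varepsilon$, then*
$$m\ge c\,m_{\rm net},\qquad m+\frac{B}{\chi K}\ge c\,m_{\rm loc},\qquad B\ge c\chi\frac{KL'}{\nu^2\gamma^2}.$$

*Proof.* **Step 1: a family of labelings.** Let $K'=\lfloor K/2\rfloor$. For each sensor $s$ and each $a\le K'$, reserve $\nu$ pairs of positions. Each pair holds one vector of cluster $2a-1$ and one of cluster $2a$, in an order given by a sign $\eta_{s,a,i}$. If $K$ is odd, the last cluster occupies fixed positions.

Fix $\eta$. In each pair, take the difference of the two vectors in the order prescribed by $\eta$, and divide by $\sqrt2$. Under the law $P_\eta$ of the data, this gives
$$X_{s,a,i}=\theta_a+\zeta_{s,a,i},\qquad \theta_a=(\phi_{2a-1}-\phi_{2a})/\sqrt2\sim\mathcal N(0,\gamma I_m),$$
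with independent standard Gaussian $\zeta_{s,a,i}$. Let $R_0$ collect the shared randomness, the sums within the pairs, and the vectors of the unpaired cluster. It is independent of the $\theta_a$ and of the differences. We write
$$X_{s,a}=(X_{s,a,i})_{i\le\nu},\qquad q=(S-1)\nu,\qquad Y_{s,a}=q^{-1/2}\sum_{t\ne s}\sum_{i}X_{t,a,i}.$$

Let $j\in\{1,\nu\}$. A *flip* $F$ reverses $j$ of the signs attached to one couple $(s,a)$, and produces $\eta^F$. There are $J=SK'\nu/j$ flips. Each of them changes the partition. Two distinct flips give the same partition only if they concern the same $a$ and are complementary. Hence at most two flips give any one partition. Set $\ell=\ln(J/\varepsilon)\ge\ln40$.

**Step 2: a two-party test.** Given $\eta$ and a flip at $(s,a)$, let Alice play sensor $s$ and let Bob play all the other sensors. The execution is interrupted if it would exceed $B$ bits.

Let $\Pi_s$ be the conversation between Alice and Bob. In the broadcast model, it is the whole transcript. In the point-to-point model, Bob schedules the transmissions by a fixed rule. He sees all of them, since each involves one of his sensors. He sends a flag before each of the $B_s$ bits that involve $s$, and a last flag when the execution ends or is interrupted. Thus $\Pi_s$ has $2B_s+1$ bits, with $\sum_sB_s\le2B$.

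If the output of Alice agrees with the partition given by $\eta$, she lists her $K$ names in cluster order. Otherwise, she takes a reserved symbol. Bob does the same with another reserved symbol, which he also takes if the execution is incomplete. The two lists are equal exactly when the network outputs the partition given by $\eta$.

Alice sends a shared random hash of her list, with $\lceil J/\varepsilon\rceil$ possible values. Bob *accepts*, and announces it, if this value matches the hash of his own list. Let $\Pi_s^+$ be the extended conversation. The two added messages have entropy at most $\ell+1$.

Under $P_\eta$, Bob accepts with probability at least $1-\varepsilon$. Now let $\eta$ and $F$ be uniform. Under $P_{\eta^F}$, his average acceptance probability is at most $3\varepsilon/J$. Indeed, hash collisions contribute $\varepsilon/J$, and exchanging the roles of $\eta$ and $\eta^F$ shows that the rest equals
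$$\frac1J\,\mathbb E_\eta\sum_FP_\eta\big(\text{the output is the partition of }\eta^F\big)\le\frac{2\varepsilon}J.$$
Let $\bar D$ be the average divergence between the laws of $\Pi^+_s$ under $P_\eta$ and under $P_{\eta^F}$. By data processing and convexity,
$$\bar D\ge(1-\varepsilon)(\ell-\ln3)-\ln2\ge0.95\,\ell-1.74.\tag{2}$$

**Step 3: an upper bound on the divergence.** Fix $\eta$ and $F$. Let $R=R_{s,a}$ be the side information given by Lemma 1 of Appendix A. Given $R$, Alice and Bob can privately sample their data of index different from $a$. Let $W$ consist of the $\nu-j$ unflipped vectors of $X_{s,a}$. Set
$$X=j^{-1/2}\sum_{i\in F}X_{s,a,i},\qquad Y=Y_{s,a}.$$
Under both $P_\eta$ and $P_{\eta^F}$, the deviations of the individual vectors from these two averages are pure noise, independent of $(X,Y,R,W)$. They can be sampled privately as well. Given $(R,W)$, the test is therefore a private-coin protocol with inputs $X$ and $Y$.

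The pair $(R,W)$ has the same law under both hypotheses. Conditionally on it, $\theta_a\sim\mathcal N(\mu,\tau I_m)$, where $\tau\le\gamma$ and $\mathbb E\|\mu\|^2\le m(\nu-j)\gamma^2$. Define
$$\tilde X=\frac{X}{\sqrt{1+j\tau}},\qquad \tilde Y=\frac{Y-\sqrt q\,\mu}{\sqrt{1+q\tau}},\qquad \alpha=\frac{\sqrt j\,\mu}{\sqrt{1+j\tau}}.$$
Under $P_\eta$, the pair $(\tilde X,\tilde Y)$ has mean $(\alpha,0)$, unit variances and correlation $r$. Under $P_{\eta^F}$, it has mean $(-\alpha,0)$, unit variances and correlation $-r$. Here,
$$r^2=\frac{j\tau}{1+j\tau}\cdot\frac{q\tau}{1+q\tau}\le j\gamma\,\frac{S\nu\gamma}{1+S\nu\gamma}\le\frac1{200}.\tag{3}$$

We shift the correlation by common randomness, as in [11, Section 8]. Write
$$\sqrt2\,(\tilde X,\tilde Y)=(U,V)+(X_0,Y_0),$$
with two independent Gaussian pairs of unit variances. The pair $(U,V)$ has correlation $-2r$ and mean $(\pm\sqrt2\alpha,0)$, according to the hypothesis. The pair $(X_0,Y_0)$ is centered, with correlation $4r$ under $P_\eta$ and $0$ under $P_{\eta^F}$.

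Reveal $(U,V)$ to both parties. The divergence between its two laws is $4\|\alpha\|^2/(1-4r^2)\le5\|\alpha\|^2$. By the chain rule and (1), the divergence between the two laws of $\Pi_s^+$ is at most
$$5mj(\nu-j)\gamma^2+16r^2I(\Pi_s^+;X,Y\mid R,W,U,V).$$
Given $(X,Y,R,W)$, the conversation is independent of $(U,V)$. The last mutual information is thus at most
$$I(\Pi_s^+;X,Y\mid R,W)\le I(\Pi_s;X_{s,a},Y_{s,a}\mid R)+\ell+1.$$
Averaging with Lemma 1 and using (3), we get
$$\bar D\le5mj(\nu-j)\gamma^2+0.08(\ell+4)+\frac{192\,j\nu\gamma^2B}{\chi K'}.$$
Together with (2) and $\ell\ge\ln 40$, this gives
$$\frac\ell4\le5mj(\nu-j)\gamma^2+\frac{192\,j\nu\gamma^2B}{\chi K'}.\tag{4}$$

**Step 4: conclusion.** We have $K'\ge K/3$. For $j=1$, we have $\ell\ge L/2$, and (4) is the second claim. For $j=\nu$, we have $\ell\ge L'/2$ and the first term of (4) vanishes, which gives the third claim.

For the first claim, take $j=1$ and bound $\bar D$ by the divergence between the laws of all the data. Let $\mu'$ be the conditional mean of $\theta_a$ given the $S\nu-1$ unflipped differences. Conditionally on them, the flipped difference is Gaussian with mean $\pm\mu'$ and a common covariance that is at least $I_m$. Hence
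$$\bar D\le2\mathbb E\|\mu'\|^2\le2m\gamma\frac{S\nu\gamma}{1+S\nu\gamma}=\frac{2Lm}{m_{\rm net}},$$
and (2) concludes. ∎

## IV. Decentralized clustering algorithm

In this section, we construct the protocol of Proposition 1. Its core learns $T\asymp L$ directions along which all the centroids are separated. We first describe this core and the classification that follows it. We then add an estimate of $K$ and a local clustering step, and count the bits.

### A. Exchange phase between sensors

In view of Section V, we allow the $m$ coordinate vectors $(\phi_{1,j},\dots,\phi_{K,j})$ to be i.i.d. $\mathcal N(0,\Gamma)$ for any covariance matrix $\Gamma$. The model of Section II has $\Gamma=\gamma I_K$.

Each sensor first splits each vector into two copies $(Z_i\pm\xi_i')/\sqrt2$, where $\xi_i'$ is private standard Gaussian noise [13]. The two copies have independent standard noises. This halves $\Gamma$, which only affects constants and is ignored in the notation. We call the copies $Z_i$ and $\tilde Z_i$.

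Vectors are sent with subtractive dither [14]. For $x\in\mathbb R^p$, let $\Delta\ge1$ be the smallest power of two with $\Delta\ge\|x\|/\sqrt p$. Let $D$ be a fresh shared vector, uniform on $[-\frac12,\frac12]^p$. The sender transmits $\log_2\Delta$ and the integer vector $z$ nearest to $x/\Delta+D$, in signed unary. Since $\|z\|_1\le2p$, this takes at most $4p+\log_2\Delta+1$ bits. The receiver obtains
$$\Delta(z-D)=x+\Delta U,\tag{5}$$
where $U$ is uniform on the same cube and independent of everything that precedes.

The exchange phase has parameters $S_0,p,T$. Let $G$ index the vectors of the first $S_0$ sensors. Time slot $t$ uses a fresh block of $p$ coordinates, marked by a superscript $(t)$. Every vector starts with an independent score $y_{i,0}=g_{i,0}\sim\mathcal N(0,1)$. For $t=1,\dots,T$:

1. Each sensor $s\le S_0$ computes weights $u_i$ from its scores $y_{i,t-1}$. It sends the quantized partial sum $P_s=\sum_iu_iZ_i^{(t)}$ to sensor 1.
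2. Sensor 1 adds the received vectors and sends the quantized total $V_t$ to all sensors.
3. With $v_t=V_t/\|V_t\|$, every sensor computes
$$y_{i,t}=\langle v_t,\tilde Z_i^{(t)}\rangle=a_{k(i),t}+g_{i,t},\qquad a_{k,t}=\langle v_t,\phi_k^{(t)}\rangle.$$

Let $\mathcal F_t$ be generated by all the randomness of slots $0,\dots,t$, except the noise of the copies $\tilde Z_i^{(t)}$. Let $\mathcal F_0$ be trivial and $a_{k,0}=0$. The $a_{k,t}$ are $\mathcal F_t$-measurable, and the $g_{i,t}$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathcal F_t$. Hence, with probability at least $1-Ne^{-cT}$,
$$\sum_{t=0}^Tg_{i,t}^2\le4T\quad\text{for all }i.\tag{6}$$
We write $y_i=(y_{i,t})_{1\le t\le T}$ and $a_k=(a_{k,t})_{1\le t\le T}$.

### B. Weight function

Linear weights would give a power iteration, which settles on one direction. We use instead a random Fourier feature [15] of the score:
$$u_i=\cos(\omega_t\,y_{i,t-1}+\beta_t)+h_{i,t}.\tag{7}$$
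The shared variables $\omega_t$ and $\beta_t$ are uniform on $[0,1]$ and $[0,2\pi]$. The private variables $h_{i,t}$ are uniform on $[-1,1]$. With these weights, a small gap between two clusters tends to be amplified, whatever the other clusters do.

**Proposition 3.** *Let $\Gamma=\gamma I_K$ and $M=S_0\nu$, and assume that $M\gamma\le C_0$. There is $A$, depending only on $C_0$, with the following property. If $p\ge AK/(M\gamma^2)$, then with probability at least $1-K^2M4^{-T}$,*
$$\|a_k-a_l\|\ge100\sqrt T\quad\text{for all }k\ne l.$$

*Proof.* Fix $k\ne l$ and set $d_t=a_{k,t}-a_{l,t}$. Let $X$ be the total weight of cluster $k$ minus that of cluster $l$ in slot $t$. We apply Lemma 2(i) of Appendix B to the $k$-th minus the $l$-th basis vector, with $\lambda=2M\gamma$ and $\|u\|^2\le4KM$. Conditionally on the previous slots and on $u$, it gives
$$\mathbb E|d_t|^{-1/4}\le CA^{-1/8}|X/M|^{-1/4}.\tag{8}$$

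We now study $X$ given $(\mathcal F_{t-1},\omega_t,\beta_t)$. Let $n_k,n_l\ge M/2$ be the sizes of the two clusters in $G$, and let $\tau^2=n_k+n_l$. The variable $X$ is a sum of $\tau^2$ independent terms. Its variance is at most $2\tau^2$, and its mean is
$$\mu=e^{-\omega_t^2/2}\,\mathrm{Re}\Big[e^{\mathrm i\beta_t}\big(n_ke^{\mathrm i\omega_ta_{k,t-1}}-n_le^{\mathrm i\omega_ta_{l,t-1}}\big)\Big].$$
The signed sum of the $h_{i,t}$ is log-concave with variance $\tau^2/3$, so the density of $X$ is at most $C/\tau$. Hence $\mathbb E|X|^{-1/2}\le C\tau^{-1/2}$. When $|\mu|\ge\tau$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E\big[|X|^{-1/4}\mathbb 1\{|X|<|\mu|/2\}\big]\le C\tau^{-1/4}\,\tau/|\mu|\le C|\mu|^{-1/4}.$$
In all cases, therefore, $\mathbb E|X|^{-1/4}\le C\max(|\mu|,\tau)^{-1/4}$.

The complex number in the expression of $\mu$ has modulus at least $2\sqrt{n_kn_l}\,|\sin(\omega_td_{t-1}/2)|$. Moreover, $|\cos|^{-1/4}$ is integrable over a period, and
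$$\int_0^1|\sin(\omega d/2)|^{-1/4}\,\mathrm d\omega\le C(1+|d|^{-1/4}).$$
Averaging over $\beta_t$ and $\omega_t$ yields
$$\mathbb E\big[|X/M|^{-1/4}\,\big|\,\mathcal F_{t-1}\big]\le C\min\big(1+|d_{t-1}|^{-1/4},\,M^{1/8}\big).\tag{9}$$

Set $f_0=M^{1/8}$ and $f_t=|d_t|^{-1/4}$ for $t\ge1$. For $A$ large enough, (8) and (9) give
$$\mathbb E[f_t\mid\mathcal F_{t-1}]\le(1+f_{t-1})/320.$$
Call slot $t$ *bad* if $|d_t|<256$, that is, if $f_t>1/4$. Let $N_t$ count the bad slots among $1,\dots,t$. For every $f\ge0$,
$$64^{\mathbb 1\{f>1/4\}}(1+f)\le1+320f.$$
Hence $64^{N_t}2^{-t}(1+f_t)$ is a supermartingale, and Markov's inequality gives
$$\mathbb P(N_T\ge T/2)\le(1+M^{1/8})4^{-T}.$$
Outside this event, $\|a_k-a_l\|\ge256\sqrt{T/2}$. A union bound over the pairs concludes. ∎

### C. Classification

Each vector receives a binary signature of length $T$, in the manner of [16]. A bit of the signature is the sign of $\cos(\langle\omega,y_i\rangle/\sqrt T+\beta)$, with fresh shared $\omega\sim\mathcal N(0,I_T)$ and $\beta$ uniform on $[0,2\pi]$. Two vectors with $\|y_i-y_{i'}\|=x\sqrt T$ disagree on this bit with probability
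$$\Psi(x)=\frac1\pi\,\mathbb E_{g\sim\mathcal N(0,1)}\operatorname{dist}(xg,2\pi\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\text{ odd}}\frac{e^{-j^2x^2/2}}{j^2}.$$
This function is continuous and strictly increasing. Cap the observed fraction of disagreements at $\Psi(100)$, and let $\hat d(i,i')$ be its image by $\Psi^{-1}$. By Hoeffding's inequality, with probability at least $1-N^2e^{-cT}$, every $\hat d(i,i')$ is within $1$ of the corresponding $\min(x,100)$. With (6), this gives
$$|\hat d(i,i')-d^*(k(i),k(i'))|\le5,\qquad d^*(k,l)=\min\big(\|a_k-a_l\|/\sqrt T,\,100\big).\tag{10}$$

Sensor 1 chooses a maximal family of its vectors with pairwise $\hat d>5$. It sends the signatures of these *representatives* to all sensors. Two representatives are linked if $\hat d\le45$. Every vector is attached to a representative that minimizes $\hat d$, and its name is the connected component of this representative.

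Under (10), there is at most one representative per cluster. By maximality, every cluster is within $d^*\le10$ of the cluster of some representative. Every vector is thus attached at $\hat d\le15$, hence at $d^*\le20$. We deduce three properties.

- **(a)** Names are constant on each cluster. Indeed, two vectors of one cluster are attached to representatives at $d^*\le40$, which are equal or linked.
- **(b)** If all the distances $\|a_k-a_l\|$ are at least $100\sqrt T$, the output is correct.
- **(c)** If one of these distances is at least $50K\sqrt T$, at least two names are used. Indeed, linked representatives are at $d^*\le50$, so a single component would force all distances to be at most $(40+50(K-1))\sqrt T$.

### D. Estimation of the number of clusters

We only need $K$ up to a constant factor. We test the powers of two $\kappa\ge\max(2,2n\gamma)$ in increasing order. Set
$$\rho=n\gamma/\kappa,\qquad S_1=\min(S,\lceil1/\rho\rceil)\ge2,\qquad q=\lceil C\ln(\kappa/\varepsilon)/(S_1\rho)^2\rceil.$$
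Each of the first $S_1$ sensors adds up its $n$ vectors, and sends to sensor 1 the signs of $q$ coordinates of the result. Let $W_j$ be the sum of the signs at coordinate $j$. Sensor 1 stops the search if
$$\hat\rho:=\frac1q\sum_{j\le q}\frac{W_j^2-S_1}{S_1(S_1-1)}\ge3\rho.$$

The sums of two distinct sensors have correlation in $[\nu\gamma/6,2\nu\gamma]$. By the arcsine formula for Gaussian signs, $\mathbb E\hat\rho\in[\nu\gamma/10,2\nu\gamma]$.

Given the centroids, the signs are independent. Each conditional mean is bounded in modulus by that of a centered Gaussian variable of variance at most $2\nu\gamma$. For $\kappa\le80K$, the sub-Gaussian norm of $W_j$ is therefore at most $C(\sqrt{S_1}+S_1\sqrt{\nu\gamma})\le C\sqrt{S_1}$. The $W_j$ are independent and $S_1\rho\le2$, so Bernstein's inequality gives
$$\mathbb P(|\hat\rho-\mathbb E\hat\rho|>\rho)\le2e^{-cq(S_1\rho)^2}\le\varepsilon/(4\kappa).$$
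Outside these events, the search cannot stop at $\kappa<K$, and it stops once $\kappa\ge40K$. With probability at least $1-\varepsilon/4$, it thus returns
$$K\le\kappa\le80K.\tag{11}$$

The tests may reuse the same coordinates, of which they need at most $Cm_{\rm net}$. Summing a geometric series, and counting the verdicts sent by sensor 1, they cost at most $C\chi L'/(\nu\gamma)^2$ bits.

### E. Number of exchanged bits

*Proof of Proposition 1.* The lower bounds follow from Proposition 2. For the upper bounds, let $m\ge CKm_{\rm net}$ and divide the coordinates into three equal parts, up to rounding. The first part is used to obtain (11). All sensors then know $K$ and $\nu$ up to constant factors.

On the second part, they can run Sections IV-A to IV-C with
$$S_0\asymp\min\Big(S,\frac1{\nu\gamma}\Big),\qquad p\asymp\frac{K}{S_0\nu\gamma^2},\qquad T\asymp L,$$
where the constants in $p$ and $T$ are large enough. This uses $Tp\le CKm_{\rm net}$ coordinates. Since $S_0n\le CK/\gamma\le Cp$, Lemma 2(ii) applies. By this lemma, Proposition 3 and property (b), the following holds with probability at least $1-\varepsilon/4$. The output is correct, and the cost is at most $CS_0pT$ in the broadcast model and $CSpT$ in the point-to-point model, signatures included. In both models, this is at most
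$$C\chi\frac{KL}{\nu\gamma^2}.\tag{12}$$

If $m\ge C\kappa L/(n\gamma^2)$, which holds in case (iii), the sensors insert a local step before the exchange phase. Each sensor clusters its own vectors on the third part of the coordinates, by Lemma 3 of Appendix C. All of them succeed with probability at least $1-\varepsilon/4$.

Each local class is then replaced by the sum of its first $r=\lceil n/(2\kappa)\rceil$ vectors, divided by $\sqrt r$. We have $\nu/160\le r\le\lceil\nu/2\rceil$. On the second part of the coordinates, these sums follow the model of Section II, with $(n,\nu,\gamma)$ replaced by $(K,1,r\gamma)$. The sensors cluster the sums, and each vector inherits the name of its class. The factor $\chi$ keeps its order, and (12) becomes $C\chi KL'/(\nu\gamma)^2$.

This last bound is at most a constant multiple of (12), and it dominates the cost of estimating $K$. Statements (ii) and (iii) follow. ∎

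For comparison, DeCENTREx uses point-to-point links and sends on the order of $SKm$ real numbers per time slot. In regime (ii), the optimal point-to-point cost is of order $SKm_{\rm net}$ bits for the whole run, whatever the value of $m$. In regime (iii), it is smaller by a factor of order $\nu L/L'$.

## V. Deterministic centroids

In this section, we remove the prior on the centroids, as in the theoretical model of [1]. The sensors know a bound $\bar K\ge K$, and all constants may depend on $\bar K$.

**Proposition 4.** *Assume that $n\gamma\le1/200$ and $\varepsilon\le1/40$. Define $B^\star$ by requiring success for all centroids such that*
$$\|\phi_k-\phi_l\|^2\ge m\gamma\quad(k\ne l),\qquad\|\phi_k\|^2\le m\gamma\,e^{1/(n\gamma)}.\tag{13}$$
*Then statements (ii) and (iii) of Proposition 1 hold. The upper bounds are attained by a protocol that does not know $K$.*

*Proof.* In both ranges, Gaussian centroids satisfy (13) with probability at least $1-K^2e^{-cm}\ge1-\varepsilon$. The lower bounds therefore follow from Proposition 2 with error $2\varepsilon$. We turn to the upper bounds.

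**Randomization.** Let $A$ be a shared $m\times m$ matrix with i.i.d. $\mathcal N(0,1/(9m))$ entries. Its operator norm is at most $1$ with probability at least $1-e^{-m/2}$. On this event, replace $Z_i$ by $AZ_i+(I-AA^{\mathrm T})^{1/2}\xi_i''$, with fresh standard noise $\xi''_i$, and do not use $A$ again. Up to an error $e^{-m/2}$ in total variation, we obtain the model of Section IV-A with $\Gamma_{kl}=\langle\phi_k,\phi_l\rangle/(9m)$.

**Splitting a cell.** A *cell* is the set of all vectors of some union of clusters. We run Sections IV-A and IV-C on one cell, with
$$S_0\asymp\min(S,1/(n\gamma)),\qquad p\asymp1/(S_0n\gamma^2),\qquad T\asymp L.$$
The set $G$ now contains only vectors of the cell. Let $H$ be the orthogonal projection of $\mathbb R^G$ that subtracts the mean within each sensor. Write $y^t=(y_{i,t})_{i\in G}$. In slot $t$, we replace (7) by $u=Hy^{t-1}$, which gives a noisy power iteration [17]. By property (a), no cluster is cut. We show that a cell with at least two clusters is split.

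Let $\mathcal G=(\Gamma_{k(i)k(i')})_{i,i'\in G}$. Let $\lambda$ be the largest eigenvalue of $H\mathcal GH$, and let $w$ be an associated unit eigenvector. Consider the test vector that, at each sensor, equals $+1$ on $\lceil\nu/2\rceil$ vectors of one cluster, $-1$ on as many vectors of another, and $0$ elsewhere. It shows that $\lambda\ge cS_0n\gamma$. In particular, $Hw=w$. Set
$$x_t=|\langle w,y^t\rangle|,\qquad b_t=1+\|Hy^t\|^2/|G|.$$

We apply Lemma 2(i) with $z_k=\sum_{i\in G:\,k(i)=k}w_i$. The quantity $\sigma$ of that lemma equals $w^{\mathrm T}\mathcal Gu=\lambda\langle w,y^{t-1}\rangle$. Moreover, $\langle w,y^t\rangle$ is the sum of $\sum_kz_ka_{k,t}$ and of an independent standard Gaussian variable. With (16), we obtain
$$\mathbb E\big[x_t^{-1/4}\,\big|\,\text{slots before }t\big]\le(b_{t-1}/\Lambda)^{1/8}x_{t-1}^{-1/4},\qquad \Lambda=\frac{c\,p\lambda^2}{(1+\lambda)|G|}\ge c\,pS_0n\gamma^2.$$
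Hence $x_t^{-1/4}\prod_{t'<t}(\Lambda/b_{t'})^{1/8}$ is a supermartingale with bounded initial mean. With probability at least $1-Ce^{-T}$, it is at most $e^T$ at time $T$. Since $x_T^2\le|G|b_T$, we then have
$$\Lambda^T\le e^{8T}|G|\prod_{t=0}^Tb_t.$$
By (6) and $T\ge\ln N$, we have $|G|b_0\le e^{3T}$. The arithmetic–geometric mean inequality and (6) now give
$$e^{-11}\Lambda\le\frac1T\sum_{t=1}^Tb_t\le1+\Big(4+\max_{k,l}\|a_k-a_l\|/\sqrt T\Big)^2,$$
where $k,l$ range over the clusters of the cell. If the constant in $p$ is large enough, the largest distance exceeds $50\bar K\sqrt T$. By property (c), the cell is split.

**Recursion.** Start from the cell of all vectors, and treat each new cell on fresh coordinates. A cell that is not split is declared a cluster. With probability at least $1-\varepsilon/4$, at most $2\bar K$ cells are treated, the output is correct, and the bound of Lemma 2(ii) holds each time. This lemma applies because $p\ge c/\gamma$ and $\max_k\Gamma_{kk}\le e^{1/(n\gamma)}$. The recursion uses $Cm_{\rm net}$ coordinates, and its cost is bounded by (12). This proves (ii).

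For (iii), each sensor first runs the recursion alone, with $S_0=1$ and error $\varepsilon/(4S)$. This needs $Cm_{\rm loc}$ coordinates and no communication. The sensors then form class sums as in Section IV-E, with $r=\lceil n/(2\bar K)\rceil$. They run the recursion on these sums, on fresh coordinates. The new instance has $K\asymp1$ vectors per sensor and signal-to-noise ratio $r\gamma\asymp n\gamma$. Thus $p\ge c/(n\gamma)$, and Lemma 2(ii) still applies. The cost is at most $C\chi L'/(n\gamma)^2$. ∎

## VI. Conclusion & perspectives

We have determined the order of the communication needed for exact decentralized clustering at low signal-to-noise ratio. An optimal protocol transmits information on few coordinates, but it benefits from every coordinate kept at the sensors until they can cluster alone. Compressing the stored data below this point multiplies the cost by at least the order of the local cluster size. An unknown number of clusters costs only a constant factor.

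Some cases remain open. When $K$ grows, Proposition 2 holds in the range $c\,m_{\rm net}<m<CKm_{\rm net}$, but we have no matching protocol there. A similar factor $K$ separates the statistical threshold from the conjectured computational one in centralized clustering [8]. The local step of Lemma 3 is an exhaustive search, whereas all other steps, including those of Section V, take polynomially many operations. Finally, we have not treated large $\nu\gamma$, partial recovery or multi-hop networks.

## Appendix A: Information available to a typical sensor

We keep the notation of Section III and work under $P_\eta$.

**Lemma 1.** *For each $(s,a)$, there is a variable $R_{s,a}$, made of $R_0$ and of a function of the variables $\theta_b,X_{t,b}$ with $b\ne a$, that has the following properties. Given $R_{s,a}$, the families $(X_{s,b})_{b\ne a}$ and $(X_{t,b})_{t\ne s,b\ne a}$ are independent. Moreover, the quantities $I_{s,a}=I(\Pi_s;X_{s,a},Y_{s,a}\mid R_{s,a})$ satisfy*
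$$\frac1{SK'}\sum_{s,a}I_{s,a}\le3+\frac{12(1+S\nu\gamma)B}{\chi SK'}.$$

*Proof.* We condition on $R_0$ throughout.

**Broadcast.** Write $\Pi=\Pi_s$ and $\theta=(\theta_a)_a$. We add $\theta_{-a}=(\theta_b)_{b\ne a}$ to $R_0$. Given $\theta$, the inputs of the sensors are independent. The probability of a transcript is a product of one function of each input, so the inputs remain independent given $(\theta,\Pi)$.

Set $\iota_{t,a}=I(\Pi;X_{t,a}\mid\theta)$. Since the $X_{t,a}$ are independent given $\theta$,
$$\sum_{t,a}\iota_{t,a}\le H(\Pi)\le B.$$

We first bound the information on $\theta_a$ through the Fisher information, as in [10]. Let $p_\pi(\theta)=\mathbb P(\Pi=\pi\mid\theta)$. This function is smooth, and it is either positive or identically zero. We have
$$\nabla_{\theta_a}\ln p_\Pi(\theta)=\sum_tM_t,\qquad M_t=\mathbb E\Big[\sum_i\zeta_{t,a,i}\,\Big|\,\Pi,\theta\Big].$$
For $t\ne t'$, conditional independence gives
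$$\mathbb E\langle M_t,M_{t'}\rangle=\mathbb E\Big\langle\sum_i\zeta_{t,a,i},\sum_i\zeta_{t',a,i}\Big\rangle=0.$$
Any law $Q$ with mean $x$ satisfies $\|x\|^2\le2\nu D(Q\|\mathcal N(0,\nu I))$. Hence $\mathbb E\|M_t\|^2\le2\nu\iota_{t,a}$.

The logarithmic Sobolev inequality [18] states that $\mathrm{Ent}(f)\le\frac\gamma2\mathbb E[\|\nabla f\|^2/f]$ under $\mathcal N(0,\gamma I)$. We apply it to each $p_\pi$ in the variable $\theta_a$, and sum over $\pi$:
$$I(\Pi;\theta_a\mid\theta_{-a})\le\frac\gamma2\sum_t\mathbb E\|M_t\|^2\le\nu\gamma\sum_t\iota_{t,a}.\tag{14}$$

Next, $Y_{s,a}=(S-1)^{-1/2}\sum_{t\ne s}\bar X_{t,a}$, where $\bar X_{t,a}=\nu^{-1/2}\sum_iX_{t,a,i}$. The entropy power inequality, in the form of [19], states that the differential entropy of such a normalized sum of independent vectors is at least the average of their entropies. We apply it given $(\theta,\Pi)$. Given $\theta$ alone, all these vectors are Gaussian with covariance $I_m$. Therefore,
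$$I(\Pi;Y_{s,a}\mid\theta)\le\frac1{S-1}\sum_{t\ne s}\iota_{t,a}.\tag{15}$$

The variables $X_{s,a}$ and $Y_{s,a}$ are independent given $\theta$, and also given $(\theta,\Pi)$. Hence
$$I_{s,a}\le I(\Pi;\theta_a\mid\theta_{-a})+\iota_{s,a}+I(\Pi;Y_{s,a}\mid\theta).$$
By (14) and (15), $\sum_{s,a}I_{s,a}\le(S\nu\gamma+2)B$.

**Point-to-point.** Fix $s$ and drop it from the notation. We add $(X_{<a},Y_{>a})$ to $R_0$, as in the direct-sum argument of [20]. The independence property holds because the groups $b$ are independent, and because the other sensors' data of index $b$ are independent of $X_b$ given $Y_b$.

The chain rule gives
$$I_{a}=I(\Pi;X_a\mid Y_a,R_a)+I(\Pi;Y_a\mid X_a,R_a)+\delta_a,$$
where $\delta_a=I(X_a;Y_a)-I(X_a;Y_a\mid\Pi,R_a)$. Replacing $X_a$ by $\bar X_a$ preserves the first term of $\delta_a$ and cannot increase the second. The squared correlation of $\bar X_a$ and $Y_a$ is at most $\nu\gamma$. By (1), $\delta_a\le\nu\gamma I_a\le I_a/2$.

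The pairs $(X_b,Y_b)$ are independent, so
$$I(\Pi;X_a\mid X_{<a},Y_{\ge a})\le I(\Pi;X_a\mid X_{<a},(Y_b)_{b\le K'}).$$
The right-hand sides add up to at most $H(\Pi)$, and the same holds for the symmetric terms. Thus $\sum_aI_{s,a}\le4H(\Pi_s)\le4\ln2\,(2\mathbb EB_s+1)$. Since $\sum_sB_s\le2B$, the claim follows. ∎

## Appendix B: Analysis of the exchange phase

Let $W$ be a symmetric log-concave real variable, possibly zero. If it has a density, this density is at most $1/(2|w|)$ at $w$. By treating the event $|x+W|\le|x|/2$ separately, we get
$$\mathbb E|x+W|^{-\alpha}\le C|x|^{-\alpha}\qquad(0<\alpha\le1/3).\tag{16}$$
We also use the Carbery–Wright inequality [21]: a nonzero polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|\le x\,\mathbb E|Q|)\le C\sqrt x$ for all $x>0$.

**Lemma 2.** *Consider the exchange phase of Section IV-A, and let $\mathcal G=(\Gamma_{k(i)k(i')})_{i,i'\in G}$.*

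*(i) Condition on the slots before $t$ and on the weights $u$ of slot $t$. Assume that $u^{\mathrm T}\mathcal Gu\le\lambda\|u\|^2$, and that the same holds for the restriction of $u$ to each sensor. For $z\in\mathbb R^K$, set $\sigma=\sum_k\sum_{i\in G}z_k\Gamma_{k,k(i)}u_i$. Then*
$$\mathbb E\Big|\sum_kz_ka_{k,t}\Big|^{-1/4}\le C\Big(\frac{(1+\lambda)\|u\|^2+S_0}{p\,\sigma^2}\Big)^{1/8}.$$

*(ii) Assume that $\|u\|\le2\sqrt{|G|}+\|(y_{i,t-1})_{i\in G}\|$ in each slot $t$, and that $\ln\big(S_0n(1+\max_k\Gamma_{kk})\big)\le Cp$. With probability at least $1-e^{-T}$, the $T$ partial sums of each sensor take at most $CTp$ bits, and so do the $T$ totals.*

*Proof of statement (i).* Let $\psi=\sum_kz_k\phi_k^{(t)}$ and $V^0=\sum_sP_s$. Then $\langle\psi,V^0\rangle$ is a Gaussian polynomial of degree two with mean $p\sigma$. The Carbery–Wright inequality gives $\mathbb E|\langle\psi,V^0\rangle|^{-1/3}\le C|p\sigma|^{-1/3}$.

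By (5), each of the two quantization stages adds to this inner product a variable that is conditionally symmetric and log-concave. Two applications of (16) give
$$\mathbb E|\langle\psi,V_t\rangle|^{-1/3}\le C|p\sigma|^{-1/3}.$$
The quantization errors are conditionally centered and independent within a stage, and $p\Delta^2\le p+4\|x\|^2$ in (5). Moreover, $\mathbb E\|V^0\|^2$ and $\sum_s\mathbb E\|P_s\|^2$ are at most $p(1+\lambda)\|u\|^2$. Hence
$$\mathbb E\|V_t\|^2\le Cp\big((1+\lambda)\|u\|^2+S_0\big).$$
Since $\sum_kz_ka_{k,t}=\langle\psi,V_t\rangle/\|V_t\|$, Hölder's inequality bounds the desired expectation by
$$(\mathbb E\|V_t\|)^{1/4}\big(\mathbb E|\langle\psi,V_t\rangle|^{-1/3}\big)^{3/4},$$
which gives the claim.

*Proof of statement (ii).* Let $\mathcal E_0=1+\sum_{i\in G}y_{i,0}^2$, and let $\mathcal E_t=1+\sum_{i\in G}(\|Z_i^{(t)}\|^2+\|\tilde Z_i^{(t)}\|^2)$ for $t\ge1$. By the Cauchy–Schwarz inequality, every quantization step of slot $t$ satisfies
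$$\log_2\Delta\le C\ln(2pS_0n\,\mathcal E_{t-1}\mathcal E_t).$$
The $\mathcal E_t$ are independent, with means at most $3pS_0n(1+\max_k\Gamma_{kk})\le e^{Cp}$. By Markov's inequality, $\sum_t\ln\mathcal E_t\le CTp$ with probability at least $1-e^{-T}$. Each message has at most $4p+\log_2\Delta+1$ bits, which concludes. ∎

## Appendix C: Local clustering

The following lemma is an analog, for unknown $K$, of the guarantee for exact K-means in [8].

**Lemma 3.** *Assume that $\nu\gamma\le1$. From $m_1\ge Cm_{\rm loc}$ coordinates, a sensor that knows $\gamma$ can recover the partition of its own vectors with probability at least $1-\varepsilon/(4S)$.*

*Proof.* Represent a partition by the $n\times n$ matrix whose entries are $1$ for pairs in the same class and $0$ otherwise. Let $\Omega$ be the true matrix. The $m_1$ coordinate vectors of the sensor are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma=I+\gamma\Omega$ and $\|\Sigma\|\le3$. Let $\hat\Sigma$ be their empirical second-moment matrix. The sensor minimizes $\|\hat\Sigma-I-\gamma\Omega'\|_F$ over the partitions whose classes have size at most $2/\gamma$. The true partition is one of them.

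Let $D=\Omega'-\Omega\ne0$, so that $\|D\|\le2/\gamma$. If $\Omega'$ is at least as good as $\Omega$, then $\langle\hat\Sigma-\Sigma,D\rangle\ge\gamma\|D\|_F^2/2$. The Hanson–Wright inequality [22] bounds the probability of this event by
$$2\exp\Big(-cm_1\min\big(\gamma^2\|D\|_F^2,\ \gamma\|D\|_F^2/\|D\|\big)\Big)\le2e^{-cm_1\gamma^2\|D\|_F^2}.$$

Call an index *good* if its classes in the two partitions have a symmetric difference of size less than $\nu/4$. The two partitions agree on the good indices, for the following reasons.

- If two good indices share a true class, both of their new classes contain more than half of it, so these new classes coincide.
- If two good indices share a new class, their true classes differ by fewer than $\nu/2$ elements, so these true classes coincide.

Hence $\Omega'$ has $h\ge1$ indices that are not good, and $\|D\|_F^2\ge h\nu/4$. It is determined by these $h$ indices and by their classes, which leaves at most $n^{2h}$ possibilities. The error probability is therefore at most
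$$\sum_{h\ge1}2n^{2h}e^{-cm_1\nu\gamma^2h}\le\frac{\varepsilon}{4S}.\qquad∎$$

## References

[1] E. Dupraz, D. Pastor, and F.-X. Socheleau, "Decentralized clustering on compressed data without prior knowledge of the number of clusters," arXiv:1807.04566, 2018.

[2] D. Pastor, E. Dupraz, I. Hbilou, and G. Ansel, "A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters," arXiv:2604.01943, 2026.

[3] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang, "Communication-optimal distributed clustering," in *NeurIPS*, 2016.

[4] P. Awasthi, A. Bakshi, M.-F. Balcan, C. White, and D. P. Woodruff, "Robust communication-optimal distributed clustering algorithms," arXiv:1703.00830, 2017.

[5] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou, "Distributed algorithms for Euclidean clustering," arXiv:2603.08615, 2026.

[6] D. K. Dennis, T. Li, and V. Smith, "Heterogeneity for the win: One-shot federated clustering," in *ICML*, 2021.

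[7] M. Ndaoud, "Sharp optimal recovery in the two-component Gaussian mixture model," arXiv:1812.08078, 2018.

[8] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378, 2024.

[9] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[10] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *STOC*, 2019, arXiv:1901.09100.

[12] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," arXiv:2112.11079, 2021.

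[14] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, 1964.

[15] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *NeurIPS*, 2007.

[16] M. Raginsky and S. Lazebnik, "Locality-sensitive binary codes from shift-invariant kernels," in *NeurIPS*, 2009.

[17] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *NeurIPS*, 2014.

[18] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[19] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.*, vol. 62, 1978.

[20] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," in *STOC*, 2010.

[21] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

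[22] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
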